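# Lagrange Multipliers with a Radius of Validity for ε-Pareto Solutions of Lipschitz Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual multiplier rules for approximate Pareto solutions describe the Lagrangian only infinitesimally. We consider Lipschitz objectives on closed sets, with ordering cones that may have empty interior. We ask for an almost complementary unit multiplier that satisfies the Lagrangian inequality, with residual $(1+\theta)\sqrt\varepsilon$, on a whole ball. The radius must be proportional to the margin by which the center fails to improve the solution by $\varepsilon$, with a factor depending only on $\varepsilon$, $\theta$, the Lipschitz constant, the spaces and the cone. For a normal cone, such a rule holds if and only if the decision space or the objective space is superreflexive. For general pointed cones we give an exact martingale criterion. We also find the order of the best factor, or of its logarithm, for several families of classical spaces.

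**Keywords** Lagrange multipliers · Approximate Pareto solutions · Nonsolid cones · Superreflexivity · Markov convexity

## 1 Introduction

The positive cones of $c_0$, $\ell^p$ and $L^p$, $1\le p<\infty$, have no interior points, and Pareto solutions for such cones need not admit nonzero multipliers. Durea, Dutta and Tammer showed that approximate solutions behave better. Their main result [1, Theorem 3.2] concerns Asplund spaces $X,Y$, a strictly Lipschitzian map $f:X\to Y$ and an $(\varepsilon,e)$-Pareto minimizer $\bar x$ of $f$ over a closed set $S$ with respect to a nonsolid cone $K$. It provides $x\in S\cap B(\bar x,\sqrt\varepsilon)$ and a unit functional $y^*\in K^*$ with

$$0\in\partial_M(y^*\circ f)(x)+\sqrt\varepsilon\,U_{X^*}+N_M(S,x),\tag{1}$$

where $\partial_M$ and $N_M$ are the limiting constructions of Mordukhovich [2].

Much related work has followed. Zheng and Ng [3] obtained conditions for approximate Pareto solutions from a separation theorem for closed sets, and Zheng and Li [4] gave proximal conditions in Hilbert spaces. Exact minimizers for nonsolid cones are treated in [5, 6], non-Lipschitz data in [7], and suprema of infinitely many functions in [8].

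Like (1), these conditions use subgradients or normals, and they do not state at what distance from $x$ the multiplier ceases to be informative. For example, (1) holds for every $y^*$ at an isolated point of $S$, so it says nothing about discrete problems. Multiplier rules on balls are known for $C^{1,1}$ data with surjective derivative, through Polyak's convexity principle [9, 10]. We know of no corresponding theory for Lipschitz data. Quantitative differentiation does not supply one, since uniform affine approximation requires one of the two spaces to be finite dimensional [11].

In this paper we replace (1) by the inequality

$$y^*(f(u))\ge y^*(f(x))-(1+\theta)\sqrt\varepsilon\,\|u-x\|\qquad\text{for all }u\in S\text{ with }\|u-x\|\le\frac{m(x)}{\Gamma\sqrt\varepsilon},$$

together with an approximate complementarity condition. Here $\theta>0$ is arbitrarily small, and $m(x)>0$ is the distance from $f(x)$ to $f(\bar x)-\varepsilon e-K$. For nonsolid cones the factor $m(x)$ cannot in general be omitted (Remark 2.1). Apart from $\theta,X,Y,K$, the number $\Gamma$ may depend only on $\Lambda=L/\sqrt\varepsilon$, where $L$ is a Lipschitz constant of $f$.

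We determine exactly when such a $\Gamma$ exists for all $\Lambda$. For a normal cone the condition is that one of $X,Y$ be superreflexive. The other space is then arbitrary, and the strict Lipschitz property is not needed. For fixed $\theta$, large $\Lambda$ and the natural cones, the best $\Gamma$ behaves as follows, where $p'=p/(p-1)$.

| $X$ | $Y$ | best $\Gamma$ |
|---|---|---|
| infinite dimensional | $\ell^p,L^p$, $1<p<\infty$ | $\Gamma\asymp\Lambda^{\max\{2,p'\}}$ |
| $\ell^s,L^s$, $1<s<\infty$ | $\ell^1,L^1,c_0$ | $\log\Gamma\asymp\Lambda^{\max\{2,s\}}$ |
| Euclidean $\mathbb R^d$, $d\ge9$ | $c_0$ | $\Gamma\asymp d\Lambda^2\log\Lambda$ |
| not superreflexive | $\ell^1,L^1,c_0$ | $\Gamma=\infty$ |

Several ingredients are borrowed. The first step, Ekeland's principle for a distance function, is that of [1]. When $Y$ is uniformly smooth, the smoothness of this function already yields a radius. The passage from scalarizations to a vector estimate resembles Blackwell's approachability theorem [12], whose relation to Banach space martingales appears in [13]. One of our potentials adapts Pisier's renorming construction [14]. Markov convexity and the lifting of Markov chains come from [15, 16], and the tree embeddings from [17–19].

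Section 2 introduces the notions and the tools. Section 3 proves the rule, derives (1) from it and establishes the converse. Section 4 treats concrete spaces and problems with finitely many criteria.

## 2 Preliminaries

Let $X,Y$ be nonzero real Banach spaces. We write $U_X$ for the closed unit ball, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. The spaces $L^p$ are taken over $[0,1]$. The cone $K\subset Y$ is nonzero, closed, convex and pointed, and $K^*$ is its dual cone. Put $P=K^*\cap U_{Y^*}$ and

$$\varphi(y)=d(y,-K)=\max_{y^*\in P}y^*(y).$$

The function $\varphi$ is sublinear and 1-Lipschitz, and $\varphi(y+k)\ge\varphi(y)$ for $k\in K$. If $K$ is normal, then $\|y\|\le C(\varphi(y)+\varphi(-y))$ for some constant $C$.

A *problem* consists of a closed set $S\subset X$, a continuous map $f:S\to Y$, a number $\varepsilon>0$, a unit vector $e\in K$ and an $(\varepsilon,e)$-Pareto minimizer $\bar x\in S$ in the sense of [1]. With the notation

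$$z(x)=f(x)-f(\bar x)+\varepsilon e,\qquad m(x)=\varphi(z(x)),$$

the last requirement means that $m(x)>0$ for every $x\in S$.

**Definition 2.1** Let $0<\theta\le1/2$. A point $x\in S\cap B(\bar x,\sqrt\varepsilon)$ and a unit functional $y^*\in K^*$ form a *$\theta$-pair of radius $r$* if

$$y^*(z(x))\ge(1-\theta)m(x),\tag{2}$$

$$y^*(f(u)-f(x))\ge-(1+\theta)\sqrt\varepsilon\,\|u-x\|\qquad\forall u\in S\cap\bar B(x,r).\tag{3}$$

For $\Lambda\ge1$, let $\Gamma_\theta(\Lambda)\in[0,\infty]$ be the infimum of all $\Gamma>0$ such that every problem with a $\Lambda\sqrt\varepsilon$-Lipschitz objective has a $\theta$-pair $(x,y^*)$ of radius $m(x)/(\Gamma\sqrt\varepsilon)$.

The complementarity condition (2) excludes functionals that satisfy (3) merely because they nearly annihilate all the data. Dividing the variable by $\sqrt\varepsilon$ and the objective by $\varepsilon$ reduces any problem to $\varepsilon=1$ without changing $\Lambda$ or $\Gamma$.

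**Remark 2.1** If $\operatorname{int}K=\emptyset$ and $X=Y$, no radius can depend only on $\varepsilon$, $\theta$ and the Lipschitz constant. Take $f=\mathrm{id}$, $\bar x=0$, $\varepsilon=1/9$ and $S=\{0\}\cup\{\varphi\ge\mu\}$, where $\mu>0$ is arbitrary. Every ball $\bar B(y,2\mu)$ meets $S$. Otherwise $y^*(y)\le-\mu$ for all unit $y^*\in K^*$, which gives $\bar B(y,\mu)\subset-K$.

Given $x\in S$ and a unit $y^*$, choose a unit $v$ with $y^*(v)>4/5$ and a point $u\in S\cap\bar B(x-10\mu v,2\mu)$. Then $\|u-x\|\le12\mu$ and $y^*(u-x)<-6\mu$. Hence no $\theta$-pair has radius $12\mu$.

Let $T_n$ be the binary tree of sign sequences $a$ of length $|a|\le n$, and let $\rho$ be its graph metric. By a *martingale* we mean a family $(M_a)_{a\in T_n}$ with $M_\emptyset=0$ and $M_{a\pm}=M_a\pm v_a$. It is *normalized* if $\|v_a\|\le1$ for all $a$. We write $M_j$ for its value at level $j$ of a uniformly random branch. Define

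$$b_K(n)=\sup\mathbb E\,\varphi(M_n),\qquad n_K(t)=\inf\{n\ge1: b_K(n)\le n/t\},$$

where the supremum runs over normalized $Y$-valued martingales. The sequence $b_K$ is subadditive. Thus $n_K(t)$ is finite for all $t>0$ if and only if $b_K(n)=o(n)$.

A space is *$q$-convex*, $q\ge2$, if it has an equivalent norm whose modulus of convexity is at least $ct^q$. We use the following known facts.

**Proposition 2.1**

(i) [20] *Let $g$ be continuous and bounded below on a closed set $A\subset X$, let $a\in A$ and $c>0$. There is $x\in A$ with $g(x)+c\|x-a\|\le g(a)$ and $g(u)\ge g(x)-c\|u-x\|$ for all $u\in A$.*

(ii) [2, Theorem 2.33] *In an Asplund space, let a finite sum of lower semicontinuous functions, all but one locally Lipschitz, have a finite local minimum at $x$. Then the summands have Fréchet subgradients, at points arbitrarily close to $x$, whose sum is arbitrarily small in norm.*

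(iii) [14, 21] *A superreflexive space is $q$-convex for some $q$, and its normalized martingales satisfy $\mathbb E\|M_n\|\le Cn^{1/p}$ for some $p>1$. For $\ell^s$ and $L^s$, $1<s<\infty$, one can take $q=\max\{s,2\}$ and $p=\min\{s,2\}$.*

(iv) (James; see [21]) *If $Y$ is not superreflexive, there is $\eta>0$ such that, for every $n$, the ball $U_{Y^*}$ contains a family $(y_a^*)_{a\in T_n}$ with $y_a^*=\frac12(y_{a+}^*+y_{a-}^*)$ and $\|y_{a+}^*-y_{a-}^*\|>2\eta$ for $|a|<n$.*

(v) [17] *If $X$ is not superreflexive, there is $C$ such that every $T_n$ admits a map $J$ into $X$ with $\rho(a,b)/C\le\|J_a-J_b\|\le\rho(a,b)$.*

(vi) [15, 16] *If $X$ is $q$-convex, there is $\Pi$ such that every $X$-valued Markov chain $(u_t)_{t\in\mathbb Z}$ satisfies*

$$\sum_{j\ge0}\sum_{t\in\mathbb Z}2^{-jq}\,\mathbb E\|u_t-\tilde u_t(t-2^j)\|^q\le\Pi^q\sum_{t\in\mathbb Z}\mathbb E\|u_t-u_{t-1}\|^q.\tag{4}$$

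*Here $\tilde u(s)$ agrees with $u$ up to time $s$ and then evolves independently with the same transition probabilities. For Hilbert spaces and $q=2$, the constant $\Pi$ is absolute.*

## 3 Main Results

We begin with the multiplier rule. Part (a) is the new assertion. Part (b) is a routine consequence of fuzzy calculus, included so that the theorem covers the whole setting of [1, Theorem 3.2].

**Theorem 3.1** *For every problem there is $x_0\in S\cap B(\bar x,\sqrt\varepsilon)$ such that, for each $\theta\in(0,1/2]$, the following statements hold with $\|x-x_0\|\le\theta\sqrt\varepsilon$.*

(a) *Let $f$ be $\Lambda\sqrt\varepsilon$-Lipschitz, $\Lambda\ge1$. There is a $\theta$-pair $(x,y^*)$ of radius $m(x)/(\Gamma\sqrt\varepsilon)$ in each of these cases:*

- (i) *$n_K(24\Lambda/\theta)<\infty$ and $\Gamma=12\,\theta^{-1}n_K(24\Lambda/\theta)$;*
- (ii) *$\dim X=d<\infty$ and $\Gamma=C\theta^{-3}d\Lambda^2\log(\Lambda/\theta)$, where $C$ is absolute;*
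- (iii) *$X$ is $q$-convex and $\Gamma=\exp(C(\Lambda/\theta)^q)$, where $C$ depends only on $q$ and the constant $\Pi$ in (4).*

(b) *If $X,Y$ are Asplund spaces and $f$ is locally Lipschitz, there is a $\theta$-pair $(x,y^*)$ of some positive radius.*

*Proof* **Step 1: normalization.** We may suppose that $\varepsilon=1$ and $f=z$. Apply Proposition 2.1(i) to $m$, starting at $\bar x$, with $c=1$. We obtain $x_0$ such that $m_0=m(x_0)>0$ satisfies

$$m_0+\|x_0-\bar x\|\le1,\qquad m(u)\ge m_0-\|u-x_0\|\quad\forall u\in S.$$

Pass to the variable $(u-x_0)/m_0$ and divide $f$ by $m_0$. Lipschitz constants are unchanged, and now

$$0\in S,\qquad\varphi(f(0))=1,\qquad\varphi(f(u))\ge1-\|u\|\quad\forall u\in S.\tag{5}$$

Put $\delta=\theta/12$. We shall find $x\in S$, $y^*\in P$ and $r>0$ with

$$\|x\|\le2\delta,\qquad\varphi(f(x))\le1+\delta,\qquad y^*(f(x))\ge1-3\delta,\tag{6}$$

$$y^*(f(u)-f(x))\ge-(1+4\delta)\|u-x\|\qquad\forall u\in S\cap\bar B(x,r).\tag{7}$$

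This is enough. Indeed, $\|y^*\|\ge y^*(f(x))/\varphi(f(x))\ge1-4\delta$ and $(1+4\delta)/(1-4\delta)\le1+\theta$, so $y^*/\|y^*\|$ satisfies (2) and (3). Before the last change of variables we have $\|x-x_0\|\le2\delta m_0<m_0$, whence $\|x-\bar x\|<1$. The radius there is $rm_0\ge r\,m(x)/2$. Thus any $\Gamma\ge2/r$ is admissible.

**Step 2: convex potentials.** In the setting of (a), let $r\le1/2$. Suppose that $\Phi:Y\to\mathbb R$ is continuous and convex, that all its subgradients lie in $P$, and that

$$\Phi(0)\le\delta^2,\qquad|\Phi(f(u))-\varphi(f(u))|\le\delta^2\quad\forall u\in S\cap U_X,\tag{8}$$

$$\Phi(y+h)\le\Phi(y)+y^*(h)+\frac\delta\Lambda\|h\|\qquad\text{whenever }y^*\in\partial\Phi(y),\ \|h\|\le\Lambda r.\tag{9}$$

Apply Proposition 2.1(i) to $\Phi\circ f$ on $S\cap U_X$, starting at $0$, with $c=1+\delta$. By (5) and (8), the resulting point $x$ satisfies

$$1-\|x\|-\delta^2\le\Phi(f(x))\le1+\delta^2-(1+\delta)\|x\|.$$

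Hence $\|x\|\le2\delta$ and $\varphi(f(x))\le1+2\delta^2$. For $y^*\in\partial\Phi(f(x))$ we have

$$y^*(f(x))\ge\Phi(f(x))-\Phi(0)\ge1-2\delta-2\delta^2.$$

This proves (6). Since $\bar B(x,r)\subset U_X$, the minimality of $x$ and (9) give (7).

**Step 3: case (i).** Put $\eta=\delta/(2\Lambda)$ and $n=n_K(1/\eta)$. Define

$$\Psi(y)=\sup\mathbb E\,[\varphi(y+M_\tau)-\eta\tau],$$

where $M$ runs over normalized martingales of any finite length and $\tau\ge0$ over their stopping times. Cutting the stopped martingale into blocks of length $n$ gives

$$\mathbb E\,\varphi(M_\tau)\le b_K(n)\sum_{i\ge0}\mathbb P(\tau>in)\le\eta(\mathbb E\tau+n).$$

Therefore $\varphi\le\Psi\le\varphi+\eta n$. The function $\Psi$ is convex and 1-Lipschitz. Each of its subgradients is bounded above by $\varphi$ plus a constant, hence by $\varphi$, and so belongs to $P$.

For a unit vector $v$, joining two stopped martingales after a first step $\pm v$ shows that

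$$\Psi(y+v)+\Psi(y-v)\le2\Psi(y)+2\eta.$$

If $y^*\in\partial\Psi(y)$, it follows that $\Psi(y+v)-\Psi(y)-y^*(v)\le2\eta$. By convexity, the left side is at most $2\eta\|v\|$ for all $v\in U_Y$.

Let $s=\delta^2/(\eta n)$. Then $\Phi=s\Psi(\cdot/s)$ satisfies (8) and (9) with $r=s/\Lambda=2\delta/n$. This gives $\Gamma=n/\delta$.

**Step 4: case (ii).** Choose a $\delta^2/(2\Lambda)$-net $u_1,\dots,u_k$ in $S\cap U_X$ with $k\le(5\Lambda/\delta^2)^d$. Choose $y_i^*\in P$ with $y_i^*(f(u_i))=\varphi(f(u_i))$. Then

$$\varphi(f(u))-\delta^2\le\max_iy_i^*(f(u))\le\varphi(f(u))\qquad\forall u\in S\cap U_X.$$

Use the standard smoothing of the maximum,

$$\Phi(y)=\beta^{-1}\log\sum_{i=1}^k\exp(\beta y_i^*(y)),\qquad\beta=\delta^{-2}d\log(5\Lambda/\delta^2).$$

It lies between $\max_iy_i^*$ and $\max_iy_i^*+\delta^2$, so (8) holds. Its derivatives are convex combinations of the $y_i^*$, and $\Phi''(y)(h,h)\le\beta\|h\|^2$. Thus (9) holds with $r=2\delta/(\beta\Lambda^2)$, which gives the stated $\Gamma$.

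**Step 5: case (iii).** Put

$$k=\lfloor(\Pi\Lambda/\delta)^q\rfloor,\quad n=2^k,\quad R=\delta/\Lambda,\quad h=R/n,\quad r=\delta h.$$

The set $Q=\{y^*\in P:y^*(f(0))\ge1-2\delta\}$ is convex and weak\* compact. Let $\psi(y)=\max_{y^*\in Q}y^*(y)$. For $x\in S\cap RU_X$ we have $\|f(x)-f(0)\|\le\delta$. Hence (6) holds for every $y^*\in Q$. Moreover, every element of $P$ that attains $\varphi(f(x))$ lies in $Q$, so $\psi(f(x))=\varphi(f(x))$.

Suppose that (7) fails for all $x\in S\cap RU_X$ and all $y^*\in Q$. Fix $x\in S$ with $\|x\|\le R-h$, and let $y^*\in Q$. Apply Proposition 2.1(i) to $y^*\circ f$ on $S\cap\bar B(x,h)$, starting at $x$, with $c=1+4\delta$. The resulting point $v$ has $\|v-x\|>h-r$, since otherwise $(v,y^*)$ would satisfy (7). Consequently,

$$y^*(f(v)-f(x))\le-(1+4\delta)(1-\delta)h<-(1+2\delta)h.$$

Apply the minimax theorem [22] to $Q$ and the convex hull of $f(S\cap\bar B(x,h))-f(x)$. It gives a finitely supported probability $\pi_x$ on $S\cap\bar B(x,h)$ with

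$$\psi\Big(\int f\,d\pi_x-f(x)\Big)\le-(1+2\delta)h.\tag{10}$$

Let $u_0=0,u_1,\dots,u_n$ be the Markov chain with transitions $\pi_x$. Keep it constant for $t\le0$ and for $t\ge n$, and denote its filtration by $(\mathcal F_t)$. Fix $0\le j\le k$ and a residue class $I$ modulo $2^j$. With $g_t=\mathbb E[f(u_t)\mid\mathcal F_{t-2^j}]$ we have

$$f(u_n)-f(0)=\sum_{t\in I}\big(f(u_t)-g_t\big)+\sum_{t\in I}\big(g_t-f(u_{t-2^j})\big).$$

By (10) and sublinearity, the value of $\psi$ at the second sum is at most $-(1+2\delta)nh$. By (5), its value at the left side is at least $\psi(f(u_n))-\psi(f(0))\ge-nh$. The first sum therefore has norm at least $2\delta nh$. Jensen's inequality and the Lipschitz condition yield

$$2\delta nh\le\sum_{t\in I}\mathbb E\|f(u_t)-g_t\|\le\Lambda\sum_{t\in I}\mathbb E\|u_t-\tilde u_t(t-2^j)\|.$$

Add these inequalities over the $2^j$ classes. Only the indices $0<t<2n$ contribute, so Hölder's inequality gives

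$$\sum_{t\in\mathbb Z}2^{-jq}\,\mathbb E\|u_t-\tilde u_t(t-2^j)\|^q\ge2n(\delta h/\Lambda)^q.$$

Summing over $j=0,\dots,k$ and using (4), we obtain $2(k+1)\le(\Pi\Lambda/\delta)^q$. This contradicts the choice of $k$. Hence (6) and (7) hold for some pair, and $2/r=2^{k+1}\Lambda/\delta^2$ has the required bound.

**Step 6: part (b).** By (5), the point $(0,f(0))$ minimizes $\|u\|+\varphi(y)$ over the closed graph of $f$. Let $\eta>0$. Proposition 2.1(ii), applied in $X\times Y$, gives $x\in S$, $y\in Y$ and $y^*\in\partial\varphi(y)$ such that $\|x\|$, $\|f(x)-f(0)\|$ and $\|y-f(0)\|$ are smaller than $\eta$, and

$$y^*(f(u)-f(x))\ge-\|u-x\|-\eta\big(\|u-x\|+\|f(u)-f(x)\|\big)$$

for all $u\in S$ near $x$. Here $y^*\in P$ and $y^*(y)=\varphi(y)$. Since $f$ is Lipschitz near $0$, a sufficiently small $\eta$ gives (6) and (7) for some $r>0$. □

**Remark 3.1** Theorem 3.1 implies [1, Theorem 3.2] with the same constants. Under the hypotheses of that theorem, take $\theta_n\to0$ and corresponding pairs $(x_n,y_n^*)$. By (3) and Proposition 2.1(ii), there are Fréchet subgradients $a_n^*$ of $y_n^*\circ f$ and Fréchet normals $b_n^*$ to $S$, at points tending to $x_0$, with $\limsup\|a_n^*+b_n^*\|\le\sqrt\varepsilon$. These sequences are bounded and the spaces are Asplund, so a subsequence of $(a_n^*,b_n^*,y_n^*)$ converges weak\* to some $(a^*,b^*,y^*)$.

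Condition (2) gives $y^*(z(x_0))\ge m(x_0)>0$, which forces $\|y^*\|=1$. We have $b^*\in N_M(S,x_0)$ by definition. The functional $a^*$ belongs to the normal coderivative $D_N^*f(x_0)(y^*)$, which equals $\partial_M(y^*\circ f)(x_0)$ for strictly Lipschitzian $f$ [2, Theorem 3.28]. This is (1) at $x_0$.

**Remark 3.2** A radius makes the multiplier stable under uniform perturbations. Let $(x,y^*)$ be a $\theta$-pair of radius $r$, and let $g:S\to Y$ be continuous with $\sup_S\|g-f\|<\theta\sqrt\varepsilon\,r/2$. In Theorem 3.1(a) this tolerance equals $\theta m(x)/(2\Gamma)$. Apply Proposition 2.1(i) to $y^*\circ g$ on $S\cap\bar B(x,r)$, starting at $x$, with $c=(1+2\theta)\sqrt\varepsilon$. By (3), the resulting point $v$ has $\|v-x\|<r$. Thus $v$ locally minimizes $y^*\circ g+c\|\cdot-v\|$ on $S$, with the same $y^*$ for all such $g$.

We now prepare the converse. Fix a unit vector $e\in K$ and put $\sigma=\varphi(e)\in(0,1]$. Choose $e^*\in P$ with $e^*(e)=\sigma$, and let $Y_0=\ker e^*$. Then

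$$\varphi(y+te)\ge\frac\sigma2\,(\varphi(y)+t)\qquad\forall y\in Y_0,\ t\in\mathbb R.\tag{11}$$

Indeed, the left side is at least $\max\{\varphi(y),\sigma t\}$ for $t\ge0$, and at least $\max\{0,\varphi(y)+t\}$ for $t<0$. Fix also $\xi\in X$ and $\xi^*\in X^*$ with $\|\xi\|=\|\xi^*\|=\xi^*(\xi)=1$, and let $X_0=\ker\xi^*$.

**Lemma 3.1** *Let $M$ and $Z$ be martingales on $T_n$, $n\ge1$, with values in $Y_0$ and $\mathbb R$, respectively. Let $J:T_n\to X_0$ be 1-Lipschitz. Suppose that, for all $a,b\in T_n$,*

$$\varphi(M_a)+Z_a\ge|a|,\qquad\|M_a-M_b\|+|Z_a-Z_b|+\rho(a,b)\le D\|J_a-J_b\|.$$

*Then $\Gamma_\theta(40D/\sigma)\ge\sigma n/4$ for every $\theta\in(0,1/2]$.*

*Proof* Define recursively

$$x_a=\frac{J_a+|a|\xi}{n},\qquad z_a=e+\frac{20}{\sigma n}(M_a+Z_ae)-\frac{10}{n}\sum_{b\prec a}w_b,$$

where $b$ runs over the proper ancestors of $a$ and the $w_b$ are unit vectors. Whatever these vectors are, (11) gives $\varphi(z_a)\ge\sigma/2$. Once $z_a$ is known, choose $k_a\in K$ with $\|z_a+k_a\|\le\frac32\varphi(z_a)$, and put $w_a=(z_a+k_a)/\|z_a+k_a\|$.

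The projection onto $X_0$ along $\xi$ has norm at most 2, so $\|x_a-x_b\|\ge\|J_a-J_b\|/(2n)$. Hence $f(x_a)=z_a$ defines a $(40D/\sigma)$-Lipschitz map on $S=\{x_a:a\in T_n\}$. With $\bar x=x_\emptyset$ and $\varepsilon=1$ we obtain a problem in which $m\ge\sigma/2$.

Let $(x_a,y^*)$ be a $\theta$-pair. Since $|a|/n\le\|x_a-\bar x\|<1$, the vertex $a$ has two children. Condition (2) gives $y^*(w_a)\ge1/3$. The mean of $z_{a+}$ and $z_{a-}$ is $z_a-10w_a/n$, so one child lowers $y^*\circ f$ by at least $10/(3n)$. Its distance from $x_a$ is at most $2/n$. Thus (3) fails for $r\ge2/n$, and the assertion follows. □

The next lemma turns an estimate in expectation into one that holds at every vertex.

**Lemma 3.2** *Let $\dim Y\ge2$. There is a constant $C$ with the following property. If $t\ge1$ and $1\le n<n_K(t)$, there are martingales $M,Z$ on $T_n$, with values in $Y_0$ and $\mathbb R$ and increments of norm at most $Ct$, such that $\varphi(M_a)+Z_a\ge|a|$ for all $a$.*

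*Proof* Let $\Phi_i(y)=\sup\mathbb E\,\varphi(y+M_i)$ over normalized $Y_0$-valued martingales, and put $b(i)=\Phi_i(0)$. Each $\Phi_i$ is 1-Lipschitz, $\Phi_i\le\varphi+b(i)$, and

$$\Phi_i(y)=\sup_{v\in U_{Y_0}}\tfrac12\big(\Phi_{i-1}(y+v)+\Phi_{i-1}(y-v)\big).\tag{12}$$

For a unit vector $v\in Y_0$, pointedness gives $\varphi(v)+\varphi(-v)>0$. The simple random walk along $v$ therefore shows that $b(i)\ge c\sqrt i$ with $c>0$. Splitting a martingale according to $Y=Y_0\oplus\mathbb Re$ gives

$$b_K(i)\le(2b(i)+\sqrt i)/\sigma\le C_1b(i).$$

Put $\eta=1/(3C_1t)$, so that $b(n)>3\eta n$. Let $k$ maximize $b(k)-2\eta k$ over $0\le k\le n$. Then

$$b(k)-b(k-j)\ge2\eta j\quad(0\le j\le k),\qquad b(k)\ge\eta n+2\eta k.\tag{13}$$

We construct $M$ recursively, writing $V_a=\Phi_{k-|a|}(M_a)$. For $|a|<k$, use (12) to choose $v_a\in U_{Y_0}$ with $\frac12(V_{a+}+V_{a-})\ge V_a-\eta$. Set

$$Z_{a\pm}=Z_a\mp\tfrac12(V_{a+}-V_{a-}).$$

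Both martingales are normalized, and $V+Z$ decreases by at most $\eta$ along each edge. Hence

$$\varphi(M_a)+Z_a\ge b(k)-b(k-|a|)-\eta|a|\qquad(|a|\le k).$$

By (13), this is at least $\eta|a|$, and it is at least $\eta n$ when $|a|=k$. Keep $M$ and $Z$ constant after level $k$, and divide both by $\eta$. □

**Theorem 3.2** *Fix $\theta\in(0,1/2]$.*

(i) *If $X$ is not superreflexive and $\dim Y\ge2$, there is $c>0$ such that, for all large $\Lambda$,*

$$c\,n_K(c\Lambda)\le\Gamma_\theta(\Lambda)\le12\,\theta^{-1}n_K(24\Lambda/\theta).$$

(ii) *$\Gamma_\theta(\Lambda)$ is finite for every $\Lambda$ if and only if $X$ is superreflexive or $b_K(n)=o(n)$.*

(iii) *If $K$ is normal, $\Gamma_\theta(\Lambda)$ is finite for every $\Lambda$ if and only if $X$ or $Y$ is superreflexive.*

*Proof* (i) The upper bound is in Theorem 3.1. The hyperplane $X_0$ is not superreflexive. Hence Lemma 3.2 and Proposition 2.1(v) supply the data of Lemma 3.1 with $D\le Ct$, whenever $t\ge1$ and $1\le n<n_K(t)$. Thus $\Gamma_\theta(40Ct/\sigma)\ge\sigma n/4$ for all these $n$. Since $b_K(n)\ge c\sqrt n$, we have $n_K(t)\ge2$ for large $t$, and the lower bound follows.

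(ii) Sufficiency follows from Theorem 3.1 and Proposition 2.1(iii). If $b_K(n)$ is not $o(n)$, then $Y$ is infinite dimensional and $n_K(t)=\infty$ for large $t$. Necessity now follows from (i).

(iii) If $Y$ is superreflexive, Proposition 2.1(iii) gives $b_K(n)=o(n)$. Otherwise, take $(y_a^*)$ from Proposition 2.1(iv), and choose $v_a\in U_Y$ with $(y_{a+}^*-y_{a-}^*)(v_a)\ge2\eta$. Let $M$ have increments $\pm v_a$. Products of increments from different levels have mean zero, so

$$\mathbb E\|M_n\|\ge\mathbb E\,y_n^*(M_n)\ge\eta n.$$

Normality, applied to $M$ and $-M$, gives $b_K(n)\ge cn$. It remains to apply (ii). □

## 4 Applications

We first compute the best radius in classical spaces with their natural cones. We write $A\asymp B$ if $A/B$ lies between two positive constants for all large $\Lambda$.

**Theorem 4.1** *Fix $\theta\in(0,1/2]$.*

(i) *If $X$ is infinite dimensional and $Y$ is $\ell^p$ or $L^p$, $1<p<\infty$, then $\Gamma_\theta(\Lambda)\asymp\Lambda^{\max\{2,p'\}}$.*

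(ii) *If $X$ is $\ell^s$ or $L^s$, $1<s<\infty$, and $b_K(n)$ is not $o(n)$, then $\log\Gamma_\theta(\Lambda)\asymp\Lambda^{\max\{2,s\}}$. This applies to $Y=\ell^1$, $L^1$ and $c_0$.*

*Proof* The upper bounds follow from Theorem 3.1 and Proposition 2.1(iii). For the lower bounds we use the weighted embeddings of [17–19]. Given $q\ge2$ and $1/q\le\alpha\le1$, put

$$J_a=\sum_{b\preceq a}(|a|-|b|+1)^{\alpha-1/q}\,\mathbf 1_b\in\ell^q(T_n).$$

The $q$-th power of the length of an edge is at most $1+\sum_{i=1}^ni^{q(\alpha-1)-1}$. This is bounded in $n$ for $\alpha<1$, and it is at most $2+\log n$ for $\alpha=1$. Of two distinct vertices $a,b$, one has $l\ge\rho(a,b)/2$ ancestors, counting itself, that are not ancestors of the other. Hence

$$\|J_a-J_b\|\ge\Big(\sum_{i=1}^li^{q\alpha-1}\Big)^{1/q}\ge c\,\rho(a,b)^\alpha.\tag{14}$$

(i) Let $p_0=\min\{p,2\}$, $\alpha=1/p_0$ and $q=2$. By Dvoretzky's theorem and rescaling, we may regard $J$ as a 1-Lipschitz map into $X_0$ that satisfies (14).

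Identify $Y$, as a Banach lattice, with $Y\oplus_pY\oplus_pY$, and take $e$ and $e^*$ supported on the first summand. The subspace $\{(0,y,-y):y\in Y\}$ lies in $Y_0$, and on it $\varphi=2^{-1/p}\|\cdot\|$. It contains vectors $v_1,\dots,v_n$ with

$$\|\gamma\|_{p_0}\le\varphi\Big(\sum\gamma_iv_i\Big)\le\Big\|\sum\gamma_iv_i\Big\|\le4\|\gamma\|_{p_0}\qquad\forall\gamma\in\mathbb R^n.$$

For $p\le2$ take disjointly supported vectors, and for $p>2$ use Dvoretzky's theorem.

Put $Z=0$ and $M_a=n^{1-\alpha}\sum_{i\le|a|}a_iv_i$. Then $\varphi(M_a)\ge|a|$ and

$$\|M_a-M_b\|+\rho(a,b)\le10\,n^{1-\alpha}\rho(a,b)^\alpha.$$

Lemma 3.1 gives $\Gamma_\theta(Cn^{1-\alpha})\ge cn$ for all $n$. The function $\Gamma_\theta$ is nondecreasing and $1/(1-\alpha)=\max\{2,p'\}$, so (i) follows.

(ii) Let $q=\max\{s,2\}$ and $\alpha=1$. For the same reasons as above, $X_0$ contains 2-isomorphic copies of all finite dimensional $\ell^q$ spaces. Thus there are 1-Lipschitz maps $J:T_n\to X_0$ with

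$$\rho(a,b)\le C(2+\log n)^{1/q}\|J_a-J_b\|.$$

Fix $t\ge1$ with $n_K(t)=\infty$. Lemmas 3.1 and 3.2 give $\Gamma_\theta(C'(2+\log n)^{1/q})\ge\sigma n/4$ for all $n$, which is the lower bound. The three spaces named in (ii) have normal cones and are not superreflexive, so the proof of Theorem 3.2(iii) applies to them. □

Our second application has finitely many variables and infinitely many criteria. It shows that the logarithm in case (ii) of Theorem 3.1 is necessary.

**Theorem 4.2** *Let $X$ be the Euclidean space $\mathbb R^d$, $d\ge9$, let $Y=c_0$ and $\theta\in(0,1/2]$. For all $\Lambda\ge\Lambda_0(d)$,*

$$c\,d\Lambda^2\log\Lambda\le\Gamma_\theta(\Lambda)\le C_\theta\,d\Lambda^2\log\Lambda,$$

*where $c>0$ is absolute and $C_\theta$ depends only on $\theta$.*

*Proof* Only the lower bound needs proof. Put $d_0=\lfloor(d-5)/4\rfloor\ge d/12$. Let $l$ be an integer so large that $k=\lfloor\frac{d_0}2\log_2l\rfloor-1$ satisfies $1\le k\le\sqrt l$. By a volume argument, the unit ball of $\mathbb R^{d_0}$ contains an $l^{-1/2}$-separated family $(\zeta_a)_{a\in T_k}$.

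Call $(t,s)$ a *state* if $t\in l^{-2}\mathbb Z\cap[0,k]$, $s\in(l^{-1}\mathbb Z\cap[-1,1])^k$, and

$$|s_i|=1\ \text{ for }i<t+1,\qquad s_i=0\ \text{ for }i>t+1.$$

From a state with $t<k$ we allow the following moves. If $t$ is an integer and $|s_{t+1}|<1$, we change $s_{t+1}$ by $\pm1/l$. Otherwise we increase $t$ by $l^{-2}$. Every move leads to a state.

Let $\chi(\tau)=\max\{0,\min\{\tau,1,4-\tau\}\}$. For $i=1,\dots,4$, define

$$w_i=\frac1l\sum_{j\equiv i}s_j,\qquad R_i=\sum_{j\equiv i,\ j<t}\chi(t-j)\,\zeta_{(s_1,\dots,s_j)},$$

where $1\le j\le k$ and the congruences are modulo 4. Index the first $2^k$ coordinates of $c_0$ by $\omega\in\{\pm1\}^k$. Let $e$ be their indicator, and let $G(s)$ have the entries $\sum_i\omega_is_i$ there and zeros elsewhere. Set

$$x(t,s)=\frac1k(t,w_1,\dots,w_4,R_1,\dots,R_4),\qquad z(t,s)=e+\frac{10}k\Big(2G(s)-\big(t+\|s\|_2^2\big)e\Big).$$

We regard $x(t,s)$ as a point of $\mathbb R^d$. For any two states,

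$$k\|z-z'\|\le10\big(|t-t'|+4\|s-s'\|_1\big)\le90k.\tag{15}$$

We claim that $\|z-z'\|\le90l\|x-x'\|$. If $k\|x-x'\|\ge l^{-1/2}$, this follows from (15) and $k\le\sqrt l$. Otherwise $|t-t'|<1$, so $t,t'\in[j+1,j+3]$ for some integer $j$. If $j\ge1$, the components $R_i$ with $i\equiv j$ equal $\zeta_{(s_1,\dots,s_j)}$ and $\zeta_{(s'_1,\dots,s'_j)}$, so these two prefixes coincide. Thus, for any $j$, the vectors $s$ and $s'$ can differ only at the indices $j+1,\dots,j+4$. Then $\|s-s'\|_1=l\|w-w'\|_1\le2l\|w-w'\|_2$, and (15) again proves the claim.

Let $S$ be the set of all points $x(t,s)$. By the claim, $f(x(t,s))=z(t,s)$ is well defined and $90l$-Lipschitz. Take $\bar x=0$ and $\varepsilon=1$. Since $t\le\|s\|_1$ and $\|s\|_2^2\le\|s\|_1$, we have

$$m=1+\frac{10}k\big(2\|s\|_1-t-\|s\|_2^2\big)\ge1.$$

Consider a $\theta$-pair $(x(t,s),y^*)$. Then $t<k$. From $z\le_Km\,e$ and (2) we get $y^*(e)\ge1/2$. Each available move has length at most $3/(kl^2)$, and the mean change of $f$ over these moves is $-10e/(kl^2)$. One of them therefore lowers $y^*\circ f$ by at least $5/(kl^2)$, so (3) fails for $r\ge3/(kl^2)$. Hence $\Gamma_\theta(90l)\ge kl^2/3$, which gives the lower bound. □

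Finally, we consider finitely many criteria on an arbitrary closed set, for example a set of integer points. In this case the radius can be bounded in advance, without reference to $m(x)$.

**Theorem 4.3** *Let $f_1,\dots,f_k$ be $L$-Lipschitz real functions on a closed set $S\subset X$, and let $0<2\varepsilon\le L^2$. Suppose that $\bar x\in S$ and that no $u\in S$ satisfies $f_i(u)\le f_i(\bar x)-\varepsilon$ for all $i$. Then there are $x\in S\cap B(\bar x,\sqrt{2\varepsilon})$ and weights $\lambda_i\ge0$ with sum 1 such that $x$ minimizes*

$$\sum_{i=1}^k\lambda_if_i+2\sqrt\varepsilon\,\|\cdot-x\|$$

*on $S\cap\bar B(x,r)$, where $r=c\,\varepsilon^{3/2}/(L^2\log(k+1))$. If $X$ is a Hilbert space, the assertion also holds with $r=\sqrt\varepsilon\exp(-CL^2/\varepsilon)$, independently of $k$ and $\dim X$. The constants $c,C>0$ are absolute.*

*Proof* Take $Y=\mathbb R^k$ with the maximum norm, $K=\mathbb R^k_+$ and $e=(1,\dots,1)$. The problem with tolerance $2\varepsilon$ has $m>\varepsilon$ on $S$, and the unit elements of $K^*$ are the probability vectors.

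For a normalized martingale and $\beta>0$ we have

$$\mathbb E\exp(\beta\varphi(M_n))\le(k+1)\exp(\beta^2n/2).$$

Jensen's inequality and optimization in $\beta$ give $b_K(n)\le\sqrt{2n\log(k+1)}$, so $n_K(t)\le\lceil2t^2\log(k+1)\rceil$. Now apply cases (i) and (iii) of Theorem 3.1 with $\theta=1/3$ and $\Lambda=L/\sqrt{2\varepsilon}$. □

**Remark 4.1** The lower bounds in Theorems 3.2, 4.1 and 4.2 concern conditions (2) and (3) together, and they use finite feasible sets. We do not claim that they persist for convex feasible sets, or that our dependence on $\theta$ is optimal.
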